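# Approximation Thresholds for Prize-Collecting Network Design with Large Requirements and Repeated Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the approximability of prize-collecting network design depends on the way partial connectivity is penalized, when edges may be bought repeatedly and every requirement is at least a large number $k$. A pair that receives a fraction $q$ of its requirement suffers a loss $\varphi(q)$, where $\varphi$ is piecewise linear and may have jumps. The losses are combined by a monotone submodular function given by a value oracle. We define a constant $\alpha(\varphi)\in[1,e/(e-1)]$ and give an algorithm whose ratio tends to $\alpha(\varphi)$ as $k\to\infty$. For every S-shaped $\varphi$, any better ratio requires exponentially many oracle queries. The threshold for all-or-nothing penalties is thus exactly $e/(e-1)$, where the best published ratio was 2.54. For arbitrary $\varphi$, a ratio tending to 1 is achievable if and only if $\varphi$ is convex. We also show that, for all-or-nothing submodular penalties, the constant 2.54 cannot be improved by choosing the demands more cleverly and then applying Jain's factor-2 guarantee.

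## 1 Introduction

In a prize-collecting network design problem, we may leave connectivity requirements unmet and pay a penalty for doing so. The case of 0-1 requirements has a long history. Bienstock, Goemans, Simchi-Levi, and Williamson [4] introduced threshold rounding for the prize-collecting Steiner tree problem, and Goemans and Williamson [8] obtained a ratio of 2. Hajiaghayi and Jain [10] gave a 2.54-approximation for Steiner forests, which Sharma, Swamy, and Williamson [21] extended to submodular penalties. The natural LP has gap at least 9/4 [16], yet Ahmadi et al. [1, 2] reached a ratio of 2 for both problems by repeatedly dropping demands and solving again.

Nagarajan, Sharma, and Williamson [19] began the study of general requirements. Here a pair may receive only part of the connectivity it asks for, and they distinguished two ways of charging for this. A *gradual* penalty is convex in the number of missing paths. An *all-or-nothing* penalty is paid in full as soon as one path is missing. They gave a 2.54-approximation for linear penalties. For a class of gradual submodular penalties they gave an $O(\log K)$-approximation, where $K$ is the largest requirement and edges may be repeated. All-or-nothing penalties were their first open problem. Hajiaghayi, Khandekar, Kortsarz, and Nutov [11] solved it with ratio 2.54, even for submodular penalties.

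The constant 2.54 is $1/(1-e^{-1/2})$. It comes from Goemans' random threshold (see [10, 19]) followed by Jain's 2-approximation [14], and we know of no published improvement for general requirements. These results leave two questions open. Is one kind of penalty really harder than the other? And can a better choice of demands, such as that of [1, 2], lower the constant?

In this paper we answer the first question for large requirements and repeated edges. We describe the treatment of partial connectivity by a loss curve $\varphi$ and attach to it a number $\alpha(\varphi)$. Our algorithm has ratio $\alpha(\varphi)+o(1)$ as the smallest requirement grows, independently of the size of the graph. For S-shaped curves, which include all curves that are first concave and then convex, this is optimal in the value oracle model. Some examples follow.

| Loss $\varphi(q)$ for $q<1$ | Best possible limiting ratio |
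|---|---|
| convex (gradual) | $1$ |
| $\gamma+(1-\gamma)(1-q)$ with $0<\gamma<1$ (a fine plus a linear charge) | $1/(1-\gamma^{1/(1-\gamma)})$ |
| $1$ (all-or-nothing) | $e/(e-1)$ |

For every nonconvex curve, S-shaped or not, the ratio stays bounded away from 1. The convexity assumed in [19] is therefore exactly the condition under which large requirements make the problem almost exactly solvable.

Our answer to the second question is negative for submodular penalties. No algorithm with subexponentially many queries can select demands so that twice their LP cost, plus the penalty for the other demands, beats the factor $1/(1-e^{-1/2})$.

The algorithm needs to round the cut LP with vanishing loss. For a single set of terminals with a uniform requirement, such rounding was conjectured by Pritchard [20] and obtained in [15, 12, 17]. The connectivities chosen by a prize-collecting LP need not be uniform or confined to one group, so we include a proof of the version we need.

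The results have limits. We do not improve on 2.54 for small requirements or bounded edge multiplicities. With bounded multiplicities a ratio tending to 1 is impossible unless P = NP [20]. Our lower bounds use penalties that are not additive over the pairs.

Section 2 defines the problem, states the results, and gives the algorithm. Section 3 proves the lower bounds, and Section 4 proves the rounding theorem. Section 5 lists open problems.

## 2 The prize-collecting problem with a loss curve

### 2.1 The problem definition

The input consists of a connected undirected graph $G=(V,E)$ with edge costs $c$ and a set $I$ of $n$ demands. Demand $i$ is a pair $s_i,t_i$ with an integer requirement $r_i\ge k$. A *network* is a vector $z\in\mathbb Z_{\ge0}^E$, and $\lambda_i(z)$ is the minimum $s_i$-$t_i$ cut value under capacities $z$. We contract edges of cost zero and discard demands whose ends coincide, so all costs are positive.

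A *loss curve* is a nonincreasing, right-continuous function $\varphi:[0,\infty)\to[0,1]$ with finitely many rational linear pieces. We require $\varphi(0)=1$, and $\varphi(q)=0$ exactly when $q\ge1$.

We also have a value oracle for a monotone submodular function $\pi:2^I\to\mathbb Q_{\ge0}$ with $\pi(\emptyset)=0$. Its Lovász extension is $\hat\pi(a)=\int_0^\infty\pi(\{i:a_i>s\})\,ds$. The goal is to minimize
$$c(z)+\mathrm{pen}(z),\qquad \mathrm{pen}(z)=\hat\pi\big((\varphi(\lambda_i(z)/r_i))_{i\in I}\big).$$
We write $\mathsf{OPT}$ for the minimum.

If $\pi$ is additive, the penalty is $\sum_i\pi_i\varphi(\lambda_i/r_i)$, and $\varphi(q)=(1-q)^+$ gives the linear penalties of [19]. The *all-or-nothing curve* equals 1 on $[0,1)$ and charges $\pi$ of the set of unsatisfied demands. If all requirements equal $K$, then
$$\mathrm{pen}(z)=\sum_{j=1}^K\Big(\varphi\big(\tfrac{j-1}K\big)-\varphi\big(\tfrac jK\big)\Big)\,\pi(\{i:\lambda_i(z)<j\}).$$
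This is the decomposable form of [19] in the case where all components are multiples of one function on pairs. Convexity of $\varphi$ gives their monotonicity condition.

We use the following standard facts [18]. The function $\hat\pi$ is monotone and positively homogeneous. If $a_1\ge\dots\ge a_n\ge0$, then
$$\hat\pi(a)=\sum_i\mu_ia_i,\qquad \mu_i=\pi(\{1,\dots,i\})-\pi(\{1,\dots,i-1\})\ge0.\tag{1}$$
Moreover, $\hat\pi$ is the maximum of these linear functions over all orders of $I$.

### 2.2 The threshold

Let $\check\varphi$ be the largest convex function below $\varphi$. It is continuous, nonincreasing and piecewise linear, and $\check\varphi(0)=1$. Call $\varphi$ *S-shaped* if, for some rational $q^*\in[0,1]$, the function $\check\varphi$ is linear on $[0,q^*]$ and equals $\varphi$ on $[q^*,1]$.

For $\rho\ge1$ define
$$\alpha_\rho(\varphi)=\sup_\mu\ \frac{\inf_{\sigma\ge0}\big(\rho\sigma+\int\varphi(\sigma q)\,d\mu(q)\big)}{1+\int\check\varphi(q)\,d\mu(q)},\qquad \alpha(\varphi)=\alpha_1(\varphi),\tag{2}$$
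where $\mu$ ranges over finite measures on $[0,1]$. One should picture a fractional network of cost 1 that is scaled by $\sigma$.

It suffices to consider finitely many rational points with rational weights. Indeed, moving each $q$ down to a fine grid and rounding the weights up does not decrease the numerator, and it changes the denominator arbitrarily little.

**Theorem 1.** *Let all requirements be at least $k$, with edges repeatable. For every loss curve $\varphi$ and integer $2\le h<k$, a deterministic polynomial-time algorithm achieves the ratio*
$$\alpha(\varphi)\cdot\max\Big\{1+O\big((\log h/h)^{1/3}\big),\ 1/\varphi(h/k)\Big\}.$$

For fixed $\varphi$, the choice $h=\lfloor k^{3/4}\rfloor$ gives $\alpha(\varphi)+O(k^{-1/4}\log k)$. The concrete problem of [19, Section 3.2] has the convex loss $1-\sqrt q$ at the points $q=j/K$. Interpolating it with rational slopes and taking $h\approx K^{3/5}$ gives the ratio $1+O(K^{-1/5}\log K)$, in place of $O(\log K)$.

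**Theorem 2.** *Fix a loss curve $\varphi$ and an integer $k$. Consider randomized algorithms that make $2^{o(n)}$ queries to $\pi$ and succeed with probability at least $1/2$ on every series-parallel instance with requirements at least $k$.*

*(a) Let $\varphi$ be S-shaped, $\rho\ge1$, and $1\le\beta<\alpha_\rho(\varphi)$. No such algorithm finds a vector $y\ge0$, even a fractional one, with $\rho\,c(y)+\mathrm{pen}(y)\le\beta\cdot\mathsf{OPT}$.*

*(b) If $\varphi$ is not convex, there is a $\beta>1$ depending only on $\varphi$ such that no such algorithm is a $\beta$-approximation.*

The values in the introduction come from the next lemma.

**Lemma 1.**

*(a) Every loss curve satisfies $1\le\alpha_\rho(\varphi)\le1/(1-e^{-1/\rho})$. The all-or-nothing curve attains the upper bound.*

*(b) If $\varphi$ is convex, then $\alpha(\varphi)=1$.*

*(c) If $\varphi(q)=1-(1-\gamma)q$ for $q<1$, where $0<\gamma<1$, then $\alpha(\varphi)=1/(1-\gamma^{1/(1-\gamma)})$.*

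*Proof.* A large mass at $q=0$ shows that $\alpha_\rho\ge1$. Also, $\alpha_\rho\le a$ whenever some random $\sigma$ satisfies $\rho\,\mathbb E\sigma\le a$ and $\mathbb E\varphi(\sigma q)\le a\check\varphi(q)$ for all $q$. Taking $\sigma=1$ proves (b).

For (a), let $\psi(q)=\int_0^1\varphi(q/u)\,du\le\varphi(q)$. The curve $\varphi$ is an average of step functions $\mathbf 1[q<s]$, so $\psi$ is an average of the convex functions $(1-q/s)^+$. Hence $\psi\le\check\varphi$. Now $\sigma=1/u$, with $u$ uniform on $[e^{-1/\rho},1]$, satisfies both conditions for $a=1/(1-e^{-1/\rho})$.

For the all-or-nothing curve, $\check\varphi(q)=1-q$ on $[0,1]$. Let $S=e^{1/\rho}$. Put mass $\rho$ at $q=1$, and mass $\rho\,ds$ at $q=1/s$ for $s\in[1,S]$. The numerator of (2) is $\rho S$. The denominator is $1+\rho\int_1^S(1-1/s)\,ds=\rho(S-1)$. This proves (a).

For (c), let $a$ be the claimed value and $S=\gamma^{-\gamma/(1-\gamma)}$. Again $\check\varphi(q)=1-q$. Choose $\sigma\in[1,S]$ with distribution function $F(s)=a(1-s^{-1/\gamma})$. Integration gives $\mathbb E\sigma=a$ and, for $1\le s\le S$,
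$$\mathbb E\varphi(\sigma/s)=\gamma F(s)+\frac{1-\gamma}s\int_1^sF(u)\,du=a(1-1/s).$$
On $[0,1/S]$ the function $\mathbb E\varphi(\sigma q)$ is linear, and it is at most $a(1-q)$ at both ends. Thus $\alpha\le a$.

Conversely, put a large mass at $q=1$, and mass $\nu(s)\,ds$ at $q=1/s$ for $s\in[1,S]$, where $\nu(s)=\gamma^{-1}(s/S)^{(1-\gamma)/\gamma}$. On $(1,S)$, the function minimized in (2) has derivative
$$1-\gamma\nu(\sigma)-(1-\gamma)\int_\sigma^S\frac{\nu(s)}s\,ds=0.$$
It is no smaller outside $[1,S]$. Its minimum therefore equals its expectation under $F$, which is $a$ times the denominator. ∎

Theorem 2(a) with $\rho=2$ gives the barrier at 2.54. An optimal fractional network for the selected demands can be computed without further queries, so the theorem applies to any rule for selecting them.

### 2.3 Algorithm

For pairwise requirements $r$, let $f_r(S)$ be the largest requirement of a pair separated by $S$, or 0 if there is none. Define
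$$\mathsf{LP}_c(r)=\min\{c(x):x\ge0,\ x(\delta(S))\ge f_r(S)\text{ for all }S\subseteq V\}.$$
We postpone the proof of the following theorem to Section 4.

**Theorem 3.** *If the requirements are integers and all nonzero ones are at least $k\ge2$, a feasible network of cost $(1+O((\log k/k)^{1/3}))\,\mathsf{LP}_c(r)$ can be found in deterministic polynomial time.*

Our relaxation replaces $\varphi$ by $\check\varphi$:
$$\text{Min}\quad c(x)+\hat\pi\big((\check\varphi(q_i))_{i\in I}\big)\qquad\text{subject to}\tag{P}$$
$$x(\delta(S))\ge q_ir_i\quad\text{for all }i\text{ and all }S\text{ separating }s_i,t_i;\qquad x\ge0;\qquad 0\le q_i\le1.$$
Its value is at most $\mathsf{OPT}$. With auxiliary variables for the objective it is a linear program, whose constraints can be separated by minimum cuts and by (1). The algorithm has three steps.

1. Find an optimal solution $(x,q)$ of (P). Number the demands so that $q_1\le\dots\le q_n$, and define $\mu_i$ by (1).
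2. Find $\sigma\ge0$ minimizing $\Phi(\sigma)=\sigma c(x)+\sum_i\mu_i\varphi(\sigma q_i)$.
3. Set $r'_i=\lceil\sigma q_ir_i\rceil$ if $\sigma q_ir_i\ge h$, and $r'_i=0$ otherwise. Return the network $z$ that Theorem 3 gives for $r'$.

The function $\Phi$ is piecewise linear and right-continuous, and it jumps only downward. So Step 2 needs to examine only 0 and polynomially many breakpoints.

### 2.4 Edge cost and penalty of the solution

*Proof of Theorem 1.* If $x=0$, then $q=0$ and the empty network is optimal. Assume $c(x)>0$.

The vectors $(\check\varphi(q_i))_i$ and $(\varphi(\sigma q_i))_i$ are both nonincreasing in $i$. Hence (1) evaluates them with the same weights $\mu_i$. Applying (2) with mass $\mu_i/c(x)$ at $q_i$ gives
$$\Phi(\sigma)\le\alpha(\varphi)\Big(c(x)+\sum_i\mu_i\check\varphi(q_i)\Big)\le\alpha(\varphi)\,\mathsf{OPT}.$$

The vector $(1+1/h)\sigma x$ is feasible for $r'$, and the nonzero entries of $r'$ are at least $h$. By Theorem 3,
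$$c(z)\le\big(1+O((\log h/h)^{1/3})\big)\,\sigma c(x).$$

If $r'_i>0$, the loss of demand $i$ is at most $\varphi(\sigma q_i)$. Otherwise $\sigma q_i<h/k$, and its loss is at most $1\le\varphi(\sigma q_i)/\varphi(h/k)$. By monotonicity and homogeneity of $\hat\pi$,
$$\mathrm{pen}(z)\le\frac1{\varphi(h/k)}\sum_i\mu_i\varphi(\sigma q_i).$$
Adding the last two bounds proves the theorem. ∎

## 3 The lower bound

We build an instance with one class of demands for each point of the measure in (2). The classes sit at different length scales of the same graph, so each class alone certifies nearly the whole edge cost. A planted network serves the demands of a class unevenly. The oracle hides which demands may be served poorly, so an algorithm gains nothing over serving them evenly.

### 3.1 The graph

Fix integers $b,L\ge2$. Let $G_0$ be a single edge of length 1. Obtain $G_j$ from $G_{j-1}$ by replacing every edge with $b$ internally disjoint paths, each having $L$ edges of length $L^{-j}$. These are variants of the diamond graphs of Imase and Waxman [13].

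The $b^jL^{j-1}(L-1)$ vertices created in step $j$ have *level* $j$. The *anchor* of such a vertex is a fixed end of the edge that was replaced.

A *load* assigns a rational number $w(e)\ge0$ to each edge of $G_0,\dots,G_m$, subject to two rules.

- The edge of $G_0$ has load 1.
- When $e$ is replaced, the edges of each new path share a common load. These $b$ values sum to $w(e)$, and none exceeds $w(e)/2$.

For a vertex $v$ of positive level, $w(v)$ denotes the load of the path on which it was created.

**Lemma 2.** *Let $\lambda_v$ denote the connectivity between $v$ and its anchor in $G_m$.*

*(a) Under capacities given by a load $w$, the cost is 1 and $\lambda_v\ge2w(v)$ for all $v$.*

*(b) Under any capacities $y\ge0$, and for each $j$, the cost is at least $\frac12L^{-j}\sum_{v\text{ of level }j}\lambda_v$.*

*Proof.* Replacing an edge preserves the sum of length times load, so the cost in (a) is 1. By induction, the part of $G_m$ that replaces an edge $e$ carries $w(e)$ units of flow between the ends of $e$. Thus $v$ can send $w(v)$ units along its own path to its anchor. It can send another $w(v)$ units to the opposite end and back along the other paths, whose total load is at least $w(v)$.

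For (b), distinct vertices of $G_j$ are at distance at least $L^{-j}$ in $G_m$. The open balls of radius $L^{-j}/2$ around the vertices of level $j$ are therefore disjoint. Each smaller ball around $v$ separates $v$ from its anchor, so its cut has capacity at least $\lambda_v$. Integrating over the radius gives (b). ∎

A *plan* specifies, for $j=1,\dots,m$, rational numbers $\mu_j\ge0$, $0\le q_j^-\le q_j^+\le1$ and $0\le\theta_j<1$ such that
$$q_j:=\theta_jq_j^-+(1-\theta_j)q_j^+>0.$$
The plan is *realizable* if, for some $b$ and every $L$, there is a finitely supported random load with the following property. For each vertex $v$ of level $j$, the number $q_jb^jw(v)$ equals $q_j^-$ with probability $\theta_j$ and $q_j^+$ otherwise. The *ratio* of the plan is $A/D$, where
$$A=\inf_{\sigma\ge0}\Big(\rho\sigma+\sum_j\mu_j\varphi(\sigma q_j)\Big),\qquad D=1+\sum_j\mu_j\big(\theta_j\varphi(q_j^-)+(1-\theta_j)\varphi(q_j^+)\big).$$

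### 3.2 Hiding the planted network

The two oracles below follow the hidden-set method of Svitkina and Fleischer [23].

**Lemma 3.** *If a realizable plan has ratio greater than $\beta$, then no algorithm as in Theorem 2 finds $y\ge0$ with $\rho\,c(y)+\mathrm{pen}(y)\le\beta\cdot\mathsf{OPT}$.*

*Proof.* Fix a small rational $\eta>0$ and a large $L$ such that
$$(1-\eta)(1-1/L)A>\beta\Big(D+\eta\sum_j\mu_j\Big).\tag{3}$$
Join $N$ copies of $G_m$ in series, where $N$ is large and $M=\eta N$ is an integer. For each vertex of level $j$, create a demand between it and its anchor with requirement $2W/(b^jq_j)$. Here $W$ is chosen so that all requirements are integers at least $k$, and $Ww$ is integral for every possible load $w$. Divide all lengths by $NW$ to obtain the costs.

Let $I_j$ be the set of demands of level $j$, so $|I_j|\ge N$. Let $n_0$ be the number of demands in one copy. It does not depend on $N$, and $n=n_0N$.

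Draw a load independently in each copy. Let $Z_j\subseteq I_j$ consist of the demands whose vertex has $q_jb^jw(v)<q_j^+$. Each demand of $I_j$ lies in $Z_j$ with probability at most $\theta_j$. Writing $Q_j=Q\cap I_j$, define
$$\pi^0(Q)=\sum_j\frac{\mu_j}M\min\{|Q_j|,M\},$$
$$\pi^1(Q)=\sum_j\frac{\mu_j}M\min\Big\{|Q_j\setminus Z_j|+\min\{|Q_j\cap Z_j|,(\theta_j+\eta)M\},\ M\Big\}.$$
Both functions are monotone and submodular, and $\pi^1\le\pi^0$ term by term.

*The optimum under $\pi^1$ is small.* By Lemma 2(a), the network $Ww$ costs 1. It gives the demands of $Z_j$ at least a fraction $q_j^-$ of their requirement, and the other demands of $I_j$ at least a fraction $q_j^+$. The penalty of class $j$ is therefore at most
$$\mu_j\Big(\varphi(q_j^+)+\big(\varphi(q_j^-)-\varphi(q_j^+)\big)(\theta_j+\eta)\Big).$$
Hence $\mathsf{OPT}\le D+\eta\sum_j\mu_j$.

*Every vector is expensive under $\pi^0$.* Given $y$, define $\sigma_j$ so that $\sigma_jq_j$ is the $M$-th smallest value of $\lambda_i(y)/r_i$ in $I_j$. Let $\sigma=\max_j\sigma_j$. At least $(1-\eta)|I_j|$ demands of $I_j$ have connectivity at least $2W\sigma_j/b^j$. Lemma 2(b), summed over the copies for a class attaining $\sigma$, gives
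$$c(y)\ge(1-\eta)(1-1/L)\,\sigma.$$
The penalty of class $j$ is $\mu_j$ times the average of its $M$ largest losses. This is at least $\mu_j\varphi(\sigma_jq_j)\ge\mu_j\varphi(\sigma q_j)$. Thus $\rho\,c(y)+\mathrm{pen}(y)\ge(1-\eta)(1-1/L)A$.

*The oracles rarely differ.* Fix $Q$, and fix subsets $Q'_j\subseteq Q_j$ of size $\min\{|Q_j|,M\}$. If $|Q'_j\cap Z_j|\le(\theta_j+\eta)M$ for all $j$, monotonicity gives $\pi^1(Q)=\pi^0(Q)$.

The variable $|Q'_j\cap Z_j|$ has mean at most $\theta_jM$ and is a sum of independent terms, one per copy. The ranges of these terms have lengths at most $n_0$ and total length at most $M$. By Hoeffding's inequality,
$$\Pr[\pi^1(Q)\ne\pi^0(Q)]\le m\,e^{-2\eta^2M/n_0}=2^{-\Omega(n)}.$$

Now fix the algorithm's coins and run it with $\pi^0$. Consider its queries, together with the at most $n$ sets that determine the penalty of its output. With probability $1-o(1)$, the two oracles agree on all these sets. In that event the algorithm returns the same vector under $\pi^1$, with the same penalty, and it fails by (3). By averaging, it fails with probability $1-o(1)$ for some fixed choice of loads. ∎

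### 3.3 Proof of Theorem 2

*(a)* Choose rational points $q_1\ge\dots\ge q_m$ and rational weights $\mu_j$ for which the quotient in (2) exceeds $\beta$. Mass at 0 adds equally to the numerator and the denominator. Since $\beta\ge1$, we may remove it and assume $q_m>0$.

Set
$$q_j^-=0,\qquad q_j^+=\max\{q_j,q^*\},\qquad p_j=q_j/q_j^+,\qquad\theta_j=1-p_j.$$
Since $\varphi$ is S-shaped, $\theta_j\varphi(0)+p_j\varphi(q_j^+)=\check\varphi(q_j)$. So this plan has ratio greater than $\beta$.

To realize it, put $p_0=1$ and note that $p_0\ge p_1\ge\dots\ge p_m$. Choose $b$ so that every $b_j=bp_j/p_{j-1}$ is an integer at least 2. In step $j$, divide the load of each edge equally among $b_j$ of its paths, chosen uniformly and independently. A vertex of level $j$ then has positive load with probability $p_j$, and that load is $1/(b^jp_j)$. The plan is realizable, and Lemma 3 applies.

*(b)* Take $\rho=1$. By right-continuity there is a rational $q\in(0,1)$ with $\Delta=\varphi(q)-\check\varphi(q)>0$. Let $q^-<q<q^+$ be the neighbouring breakpoints of $\check\varphi$, counting 0 as a breakpoint. At these two points $\check\varphi=\varphi$. Write $q=\theta q^-+(1-\theta)q^+$.

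We use two classes. The first has $q_1^-=q_1^+=1$ and $\theta_1=0$. The second has the values $q^-,q^+,\theta$. To realize this plan, divide the load equally in step 1. In step 2, give load $q^-/(qb^2)$ to a random set of $\theta b$ paths of each edge, and load $q^+/(qb^2)$ to the others. This is valid when $b\ge2/q$ and $\theta b$ is an integer.

Choose a rational $\mu_2\in(0,1)$ with $\varphi((1+2\mu_2)q)\ge\varphi(q)-\Delta/2$, and let $\xi=\mu_2\Delta/4$. We have $D=1+\mu_2\check\varphi(q)$, whatever $\mu_1$ is. The expression defining $A$ is at least $D+\xi$ in each of three ranges.

- If $\sigma\ge1+2\mu_2$, the term $\sigma$ alone suffices.
- If $1-\xi\le\sigma\le1+2\mu_2$, the expression is at least $1-\xi+\mu_2(\check\varphi(q)+\Delta/2)=D+\xi$.
- If $\sigma<1-\xi$, it is at least $\mu_1\varphi(1-\xi)$, which suffices for large $\mu_1$.

The ratio of the plan exceeds 1 and depends only on $\varphi$. Lemma 3 completes the proof. ∎

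## 4 Analysis of the rounding step

We use three known results.

- **Uncrossing [14].** For $z\ge0$, the function $g(S)=f_r(S)-z(\delta(S))$ is weakly supermodular. That is, $g(X)+g(Y)$ is at most $g(X\cap Y)+g(X\cup Y)$ or at most $g(X\setminus Y)+g(Y\setminus X)$. At an extreme point of $\{y\ge0:y(\delta(S))\ge g(S)\ \forall S\}$, the tight cuts restricted to the support are spanned by a laminar family. This argument does not use integrality of $g$. If all variable edges have their ends in a set $P$, the extreme point therefore has at most $2|P|$ nonzero entries.
- **Parsimony [7].** The value $\mathsf{LP}_c(r)$ is unchanged if $G$ is replaced by the complete graph, with shortest-path costs, on any vertex set containing the terminals. It is thus a monotone function of the distances between terminals.
- **Forests [8].** Given groups of vertices, one can find in polynomial time a forest connecting each group. Its cost is at most twice the LP value for requirement 1 within each group.

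### 4.1 Proof of Theorem 3

By parsimony, assume that $G$ is complete and $c$ is a metric. We first split the instance into parts with cheap spanning trees. Within each part we then move the fractional solution onto a cheap set of edges. The two lemmas are proved afterwards.

**Lemma 4.** *Let all nonzero requirements be at least $k$, and let $0<\varepsilon\le1/4$. In polynomial time we can find vertex-disjoint trees $T_a$ such that every pair with positive requirement lies in one of them, and*
$$\sum_ac(T_a)\le\frac{2\,\mathsf{LP}_c(r)}{\varepsilon k},\qquad\sum_a\mathsf{LP}_c(r|_{V(T_a)})\le\frac{\mathsf{LP}_c(r)}{1-2\varepsilon}.$$

**Lemma 5.** *Let $T$ be a spanning tree and $0<\eta\le1/2$. Let $z,x\ge0$ be such that $z+x$ is feasible. In polynomial time we can find $x'\ge0$ such that $z+x'$ is feasible, $c(x')\le(1+\eta)c(x)$, and*
$$\sum_{e:\,x'_e>0}c_e=O\big(\eta^{-2}\log(1/\eta)\big)\,c(T).$$

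Take a rational $\varepsilon=\Theta((\log k/k)^{1/3})$. If $\varepsilon>1/4$, Jain's algorithm suffices. Otherwise apply Lemma 4, and consider one tree $T$ and the instance on its vertices.

Start with $z=0$ and an optimal LP solution $x$, of cost $X$. For $\eta=\varepsilon,2\varepsilon,4\varepsilon,\dots$, as long as $\eta\le1/2$, apply Lemma 5, add $\lfloor x'\rfloor$ to $z$, and let $x$ be the fractional part of $x'$. At the end, round $x$ up and add it to $z$.

The first application adds at most $\varepsilon X$ to the cost. A fractional part costs no more than its support. So each later application adds $O(\eta^{-1}\log(1/\varepsilon))\,c(T)$, and the final rounding adds $O(c(T))$. The resulting network costs at most
$$(1+\varepsilon)X+O\big(\varepsilon^{-1}\log(1/\varepsilon)\big)\,c(T).$$
Summing over the trees gives at most
$$\Big(\frac{1+\varepsilon}{1-2\varepsilon}+O\Big(\frac{\log(1/\varepsilon)}{\varepsilon^2k}\Big)\Big)\mathsf{LP}_c(r)=(1+O(\varepsilon))\,\mathsf{LP}_c(r).\qquad∎$$

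### 4.2 Proof of Lemma 4

The lemma is an LP analogue of the clustering theorem of Bateni, Hajiaghayi, and Marx [3]. Our proof uses dual sets that are connected by tight edges, a device from work on the asymmetric traveling salesman problem [22, 24].

*Claim.* Let $c\ge0$ be any costs on the complete graph, and let $U\subseteq V$. Suppose that the pairs of $r'$ lie inside $U$ and have requirements at least $k$, and that the pairs of $r''$ lie outside $U$. Let $A$ be the LP value of $r'$ in $G[U]$. Obtain $c^+$ by adding $2A/k$ to the cost of each edge of $\delta(U)$. Then
$$\mathsf{LP}_{c^+}(r'+r'')\ge A+\mathsf{LP}_c(r'').$$

*Proof.* The dual in $G[U]$ has a variable $y_S\ge0$ for each $S\subseteq U$ with $f_{r'}(S)>0$. It maximizes $\sum_Sf_{r'}(S)y_S$ subject to
$$y(e):=\sum_{S:\,e\in\delta(S)}y_S\le c_e$$
for the edges $e$ inside $U$. Among its optimal solutions, choose one minimizing $\sum_Sy_S|S|$, and subject to that maximizing $\sum_Sy_S|S|^2$. Note that $\sum_Sy_S\le A/k$.

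The support of $y$ is laminar. Otherwise, move a little weight from two overlapping sets to the pair given by weak supermodularity, discarding any set of requirement zero. This preserves feasibility and optimality. It either lowers the first sum, or preserves it and raises the second.

Each $S$ in the support is also connected by tight edges inside $S$. If not, take a pair attaining $f_{r'}(S)$, and let $S'$ be the tight component containing its end in $S$. Moving a little weight from $S$ to $S'$ preserves feasibility and optimality and lowers the first sum.

Regard $y$ as a family of cuts in the whole graph, and put $\bar c_e=c_e^+-y(e)$. Then $\bar c\ge0$ inside $U$, $\bar c\ge c+A/k$ on $\delta(U)$, and $\bar c=c$ elsewhere.

Consider a walk inside $U$, and process the sets of the support from largest to smallest. If the walk meets $S$, replace the part between its first and last vertices in $S$ by a tight path inside $S$. This does not increase its $\bar c$-length. By laminarity, it adds no crossing of a set processed earlier. The final walk crosses each set at most twice. Its $c$-length therefore exceeds the $\bar c$-length of the original walk by at most $2A/k$.

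A path between two vertices outside $U$ uses two edges of $\delta(U)$ for each visit to $U$, and their surcharges cover this excess. So $\bar c$-distances between such vertices are at least their $c$-distances. Parsimony gives $\mathsf{LP}_{\bar c}(r'')\ge\mathsf{LP}_c(r'')$. Every $x$ feasible for $r'+r''$ now satisfies
$$c^+(x)=\sum_Sy_S\,x(\delta(S))+\bar c(x)\ge A+\mathsf{LP}_c(r'').\qquad∎$$

Let $x$ be optimal for $\mathsf{LP}_c(r)$. Compute a Gomory–Hu cut tree [9] for the capacities $x$, and delete its edges of value below $\varepsilon k$. Call the remaining components *classes*. Each pair with positive requirement lies in one class.

Every cut that splits a class has capacity at least $\varepsilon k$. So we can connect each class by a forest of total cost at most $2c(x)/(\varepsilon k)$. The components of this forest are the trees $T_a$, and each is a union of classes.

Root the tree of classes and list them in postorder as $V_1,\dots,V_p$. Let $U_j$ be the union of $V_j$ and its descendants, and let $r^j=r|_{V_j}$. Then $x(\delta(U_j))\le\varepsilon k$, and $U_j$ avoids all later classes.

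Put $c_p=c$. For $j=p,\dots,1$, apply the claim with costs $c_j$, the set $U_j$, $r'=r^j$, and $r''=r^{j+1}+\dots+r^p$. Call the resulting value $A_j$ and the increased costs $c_{j-1}$. Chaining the inequalities gives
$$\sum_jA_j\le\mathsf{LP}_{c_0}(r)\le c_0(x)\le c(x)+2\varepsilon\sum_jA_j.$$
Since $c_j\ge c$, we have $A_j\ge\mathsf{LP}_c(r^j)$. The LP value of a union of classes is at most the sum of their values, and the lemma follows. ∎

### 4.3 Proof of Lemma 5

We charge new support edges to the shortening of a tree. Potential arguments of this kind come from the study of light spanners [6, 5].

**Auxiliary edges.** We allow two operations on the graph. One adds an edge whose cost is at least the distance between its ends. The other subdivides an added edge, with both parts inheriting its value.

At the end we undo the operations in reverse order. A subdivided edge receives the smaller of its two values, and the value on an added edge is routed along a shortest path. This preserves feasibility and increases neither the cost nor the cost of the support. Moving value from an edge to a walk between its ends likewise preserves feasibility.

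**Scales.** Let $B$ be the least power of two with $B\ge50/\eta$. The *scale* of an edge $e$ is the power of two $\ell$ with $\ell/2\le c_e<\ell$. Partition the scales into $\log_2B$ groups, so that distinct scales in a group differ by a factor of at least $B$.

We treat one group at a time and hold all other values fixed. It suffices to move the values of this group onto a set $H$ of cost $O(B^2)\,c(T)$, while increasing their cost by a factor of at most $1+50/B$.

We maintain a growing set $H$ of added edges and a rooted tree $R\subseteq H$, viewing edges as line segments. Initially both are a new copy of $T$. Process the scales $\ell$ of the group that occur in the support of $x$ in increasing order, and write $d=\ell/B$.

At the end of scale $\ell$, every point of the old tree will be within $H$-distance $3\ell$ of the new tree. Consequently, at the start of scale $\ell$, every original vertex is within $H$-distance $3d(1+1/B+\cdots)\le4d$ of $R$. A scale has four steps.

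**Step 1: trim the tree.** Keep the root and every point of $R$ that has a descendant at distance at least $d$. Call the result $R^\circ$, and let $\Lambda$ be its number of leaves other than the root. Every point of $R$ is within $d$ of $R^\circ$. A path of length $d$ was removed below each of these leaves, so
$$c(R)-c(R^\circ)\ge\Lambda d.$$

The root, leaves and branch points divide $R^\circ$ into at most $2\Lambda$ paths, which we call *branches*. The *portals* are the root, the ends of the branches, and the points of each branch whose distance from its upper end is a multiple of $d$. Every original vertex is within $H$-distance $6d$ of a portal. We create only the portals that are used.

**Step 2: move edges to portals.** For each edge $e=uv$ of scale $\ell$, choose such portals $u',v'$ and add a *chord* $u'v'$ of cost $c_e+12d\le3\ell/2$. Move $x_e$ to this chord and to the two connecting paths in $H$.

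If the distance from $u'$ to $v'$ in $R^\circ$ exceeds the cost of the chord by at most $d$, move the chord's value to that tree path. Otherwise call the chord a *shortcut*. The cost per unit of $x_e$ has grown by at most $25d\le50c_e/B$.

**Step 3: sparsify.** Let $P$ be the set of ends of shortcuts. Solve the cut LP with the shortcuts as variables and all other values fixed. An optimal extreme point costs no more than the current values and uses at most $2|P|$ shortcuts. Add these to $H$.

**Step 4: shorten the tree.** Call $u\in P$ *inner* if it is more than $2\ell$ from both ends of its branch. For an inner point $u$, let $J_u$ be the closed subpath of radius $2\ell$ around it. Choose a maximal set $Y$ of inner points whose subpaths are disjoint.

Every point of $P$ lies, along its branch, within $2\ell$ of an end or within $4\ell$ of a point of $Y$. Hence
$$|P|=O(B)\,(\Lambda+|Y|).\tag{4}$$

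For each $u\in Y$, choose a shortcut $uv_u$ from Step 2. Draw an arc from $u$ to $u'\in Y\setminus\{u\}$ if $v_u\in J_{u'}$. Out-degrees are at most one, so the underlying graph can be 3-colored. Let $Y'$ be a largest color class.

Process the points $u\in Y'$ one at a time, starting from the tree $R^\circ$. Add $uv_u$ to the tree and to $H$, and break the resulting cycle as follows.

- If $v_u\in J_u$, delete the open subpath between $u$ and $v_u$. By the definition of a shortcut, the tree becomes shorter by at least $d$.
- Otherwise the cycle contains one half of $J_u$. Delete the interior of that half. The tree becomes shorter by at least $2\ell-3\ell/2\ge d$.

These operations are valid by the choice of $Y'$. No earlier operation has changed $J_u$, attached a chord to it, or deleted $v_u$. Each deleted point is within $H$-distance $2\ell$ of the corresponding $u$, which stays in the tree. The resulting tree $R'$ thus has the promised distance property, and it replaces $R$.

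**Bounding the support.** By (4),
$$c(R)-c(R')\ge d\,(\Lambda+|Y|/3)=\Omega(\ell|P|/B^2).$$
Steps 3 and 4 add at most $3|P|$ chords to $H$, of total cost $O(\ell|P|)$. This is $O(B^2)$ times the decrease in $c(R)$. Summing over the scales gives $c(H)=O(B^2)\,c(T)$, and summing over the groups gives the bound in the lemma.

**Running time.** At most $|E|$ scales are processed. Trimming does not increase the number of tree edges, and the other steps add $O(1)$ tree edges for each edge of the current scale. So the auxiliary graph has polynomial size. Each LP solve multiplies the common denominator by a subdeterminant of a 0-1 matrix, so all numbers have polynomial length. ∎

## 5 Conclusions

With large requirements and repeated edges, convexity of the loss curve characterizes when the ratio can tend to 1. For S-shaped curves, (2) gives the exact limiting ratio in the value oracle model. The main remaining problem is to beat 2.54 for arbitrary requirements. By Theorem 2, for submodular penalties this needs more than a selection rule combined with Jain's guarantee. We also leave the following questions.

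- Is $\alpha(\varphi)$ the threshold for curves that are not S-shaped? Our argument would need realizable plans attaining $\check\varphi$ in every class.
- Can $\alpha(\varphi)$ be beaten when $\pi$ is additive?
- What is the threshold when each edge may be bought only a bounded number of times?
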